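# Endogenous Cycles in Monotone Mean-Field Games of Singular Control under Knightian Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferrari and Tzouanas introduced an ergodic mean-field game in which firms reduce capacity by singular control and the market clears under the worst-case law. We ask whether its long run has to be stationary. We take their benchmark technology (affine dynamics, power output, constant reward for reductions) and a decreasing demand, so that the game is autonomous and Lasry–Lions monotone. Without ambiguity, every periodic barrier equilibrium has a constant price. With ambiguity, we compute the response of output to a price oscillation of any frequency. For a locally analytic demand, and outside countably many values of its slope, this response decides whether cycles bifurcate from a stationary equilibrium. Under an explicit inequality, satisfied by the parameters of their case study, every sufficiently small positive level of ambiguity admits a very inelastic demand with the following property: the stationary barrier equilibrium is unique, and yet a continuum of cycles accumulates at it.

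**Keywords:** mean-field games; singular control; model uncertainty; ergodic criterion; periodic free boundary; bifurcation.

**MSC subject classification:** 91A16, 93E20, 35R35, 35B10, 35B32.

## 1. Introduction

Stationary mean-field games (MFGs) are meant to describe the long run of a large population. For second-order games with regular controls, this reading is justified by the monotonicity condition of Lasry and Lions [14], under which time-dependent equilibria approach the stationary one over long horizons [3].

Ferrari and Tzouanas [11] study a stationary MFG with singular control and Knightian uncertainty. Each firm reflects its capacity at a barrier, Nature distorts the drift at an entropic cost, and the aggregate is computed under the distorted law. Their benchmark interaction, through a decreasing inverse demand, is monotone. Stationarity is part of their definition of equilibrium.

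This paper asks what happens when that requirement is dropped. Can the price oscillate forever, without aggregate shocks, even when the stationary equilibrium is unique?

### 1.1. Our Results

We use the technology of [11, Section 5] with a general decreasing demand $D$, and consider equilibria in barrier strategies. Without ambiguity there are no cycles (Proposition 2.1).

With ambiguity $\epsilon>0$, we solve the firm's zero-sum game for periodic prices close to a constant $p_0$. A small price oscillation of frequency $\omega$ moves output by a real multiple of itself,
$$\chi(\omega)=\chi_+(\omega)-\chi_-(\omega).$$
The nonnegative terms $\chi_+$ and $\chi_-$ come from the barrier and from Nature, respectively. The static supply curve has slope $\chi(0)$.

Suppose that $p_0$ is an equilibrium price and $D$ is analytic near $p_0$. Theorem 4.1 shows that, outside countably many values of $D'(p_0)$, cycles bifurcate from $p_0$ if and only if
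$$\inf_\omega\chi(\omega)<D'(p_0).$$
For every technology in this class and every $\epsilon>0$, some isoelastic demands satisfy this criterion (Corollary 4.1).

Our main result, Theorem 5.1, shows that static analysis can miss the cycles entirely. Assume inequality (5.1), which holds for the parameters of [11, Section 5]. For all small $\epsilon>0$, there is a price at which
$$\inf\chi<0<\chi(0).$$
Supply then slopes upward for permanent price changes and downward for some oscillating ones. The reason is that the barrier acts on output with a more dispersed delay than Nature does, so its effect fades faster as the frequency grows. For a suitable demand, the stationary equilibrium is unique and locally attracts the static fixed-point iteration, but it coexists with a continuum of cycles.

The cycles have small amplitude, and the demand in Theorem 5.1 depends on $\epsilon$. We do not claim cycles for the particular demand exponent $1+\delta$ of [11].

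### 1.2. Related Literature

Ergodic MFGs of singular control are studied in [2, 9, 10], with stationary equilibria. The single-agent problem under ambiguity is solved by Cohen, Hening and Sun [6]. The logarithmic linearization used below appears there and in Gwee and Zervos [12].

Delarue and Lavigne [8] also impose consistency under Nature's measure, for regular controls on a finite horizon. Their uniqueness criterion involves flat anti-monotonicity, which already shows that Nature works against the Lasry–Lions argument.

The closest results on cycles are those of Cirant [4] and Cirant and Nurbekyan [5], who obtain oscillating and periodic solutions by bifurcation for non-monotone couplings. See also [7, 15], and [16] for first-order games whose population travels along a periodic orbit. To our knowledge, cycles have not previously been obtained from ambiguity aversion under a monotone coupling, or in an autonomous MFG of singular control.

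Two devices are borrowed. We eliminate the free boundary in the manner of Brauner, Hulshof and Lunardi [1]. We remove one bifurcation equation by a conservation law, as in the Lyapunov center theorem and in [5]. No result of [11] is used in the proofs.

### 1.3. Organization of the Paper

Section 2 defines the game, and Section 3 solves the firm's problem. Section 4 proves the bifurcation criterion. Section 5 constructs cycles around a unique stationary equilibrium, and Section 6 lists open questions. Appendix A contains three technical lemmas.

## 2. Problem Formulation

### 2.1. Probabilistic setting

Let $W$ be a Brownian motion under $\mathbb P$, with its augmented filtration. Fix $\kappa,\alpha,\sigma,c>0$ and $\delta\in(0,1)$. A *control* is an adapted, nondecreasing, right-continuous process $\xi$, with $\xi_{0-}=0$, for which the solution of
$$dX_t=(\kappa-\alpha X_t)\,dt+\sigma X_t\,dW_t-d\xi_t,\qquad X_{0-}=x>0,$$
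is nonnegative.

A *kernel* is a bounded continuous function $\psi(t,x)$ that is locally Lipschitz in $x>0$, uniformly in $t$. We write $\mathbb E^\psi$ for expectation under the Girsanov measure with kernel $\psi(t,X_t)$. Given a price path $p$, the firm maximizes and Nature minimizes
$$J(\xi,\psi;p)=\liminf_{T\to\infty}\frac1T\,\mathbb E^\psi\Big[\int_0^T\Big(p_tX_t^\delta+\frac{\psi(t,X_t)^2}{2\epsilon}\Big)dt+c\,\xi_T\Big].$$
For $\epsilon=0$, only $\psi=0$ is allowed and the penalty is dropped.

Set $\mu=\alpha/\sigma^2+1/2$. The time change $t\mapsto\sigma^2t/2$ multiplies $\kappa$, $\alpha$ and prices by $2/\sigma^2$, and preserves $c$, $\epsilon$ and $\mu$. We therefore assume
$$\sigma^2=2,\qquad 2\mu=\alpha+1.$$

For a positive periodic $C^1$ function $\beta$, let $\xi^\beta$ reflect $X$ downward at $\beta_t$. If $\psi$ has the same period, the reflected process has a unique periodic law $(\nu_t)$ under $\psi$ (Lemma A.1).

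### 2.2. The ergodic mean-field game

A *demand* is a $C^1$ bijection $D$ of $(0,\infty)$ with $D'<0$. In the notation of [11, Remark 2.4], the profit is $G(\theta)x^\delta$, where $\theta^\delta=\int x^\delta d\nu$ and $G(\theta)=D^{-1}(\theta^\delta)$. The Lasry–Lions condition reads $(p-\tilde p)(D(p)-D(\tilde p))\le0$, and so it always holds.

**Definition 2.1.** A *barrier equilibrium* consists of a continuous positive price $p$, a barrier $\beta$ and a kernel $\psi$, with a common period, such that:

1. $(\xi^\beta,\psi)$ is a saddle point of $J(\cdot,\cdot\,;p)$;
2. $\int x^\delta\,\nu_t(dx)=D(p_t)$ for every $t$.

It is *stationary* if $p$ is constant, and a *cycle* otherwise. Kernels that agree below the barrier are identified.

**Proposition 2.1.** *If $\epsilon=0$, there are no cycles.*

*Proof.* Let $\langle\cdot\rangle$ denote the average over one period. The shifted barrier $\beta_{\cdot+u}$ yields output $D(p_{t+u})$ and the same mean rate of reduction as $\beta$. Optimality gives $\langle p_tD(p_t)\rangle\ge\langle p_tD(p_{t+u})\rangle$. Adding the inequalities for $u$ and $-u$, we get
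$$\big\langle(p_{t+u}-p_t)(D(p_{t+u})-D(p_t))\big\rangle\ge0.$$
Hence $p_{t+u}=p_t$ for all $t$ and $u$. ∎

## 3. Solving the Ergodic Zero-Sum Game

From now on $\epsilon>0$. We use the variable $y=\log x$, and primes on functions of space denote spatial derivatives. Put
$$h(y)=e^{\delta y},\qquad b(y)=\kappa e^{-y}-2\mu-2\epsilon ce^y,$$
$$\ell(y,p)=c(\kappa-\alpha e^y)-\epsilon c^2e^{2y}+p\,h(y).$$
Below the barrier, the potential function should solve
$$V_t+x^2V_{xx}+(\kappa-\alpha x)V_x-\epsilon x^2V_x^2+p_tx^\delta=\lambda .$$
The substitution $V=cx+U$, $w=e^{-\epsilon U}$ makes this equation linear.

**Definition 3.1.** A *classical solution* for a periodic price $p$ is a triple $(w,\beta,\lambda)$ with the following properties. The functions $w$ and $\beta$ have the period of $p$, and $\beta\in C^1$. On $\{y\le\log\beta_t\}$, the function $w$ is $C^{1,2}$, bounded, and bounded away from zero. Finally,
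$$w_t+w''+bw'=\epsilon(\ell(y,p_t)-\lambda)w,\qquad w'=w''=0\ \text{ at }y=\log\beta_t,\tag{3.1}$$
$$-Ce^y\le w'<0\ \text{ for }y<\log\beta_t,\qquad \ell'(\log\beta_t,p_t)<0.\tag{3.2}$$

### 3.1. Constant prices

**Proposition 3.1.** *Every constant price $p_0>0$ has a time-independent classical solution $(w_0,e^B,\lambda_0)$. Moreover, $\lambda_0=\ell(B,p_0)>c\kappa$, and $e^{-y}w_0'(y)$ has a negative limit as $y\to-\infty$.*

*Proof.* Let $\mathfrak m(y)=\exp(-\kappa e^{-y}-2\mu y-2\epsilon ce^y)$. Then $\mathfrak m'=b\mathfrak m$, and $\int_{-\infty}^y\mathfrak m\sim e^y\mathfrak m(y)/\kappa$ as $y\to-\infty$. Hence the Volterra problem
$$\mathfrak m w'(y)=\epsilon\int_{-\infty}^y(\ell-\lambda)w\,\mathfrak m,\qquad w(-\infty)=1,\tag{3.3}$$
has a unique solution on $\mathbb R$, which depends continuously on $\lambda$.

As a function of $x$, $\ell$ is strictly concave. It rises from $c\kappa$ to its maximum and then falls to $-\infty$. For $\lambda\in[c\kappa,\max\ell]$, let $B_\lambda$ be the largest root of $\ell=\lambda$.

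Let $\vartheta$ be the continuous argument of $w-iw'$ with $\vartheta(-\infty)=0$. At a zero of $w$ we have $\vartheta'=1$, so $\vartheta$ crosses $\pm\pi/2$ only upward. By (3.3), $\vartheta(B_\lambda)<0$ for $\lambda=c\kappa$, and $\vartheta(B_\lambda)>0$ for $\lambda=\max\ell$. Thus $\vartheta(B_{\lambda_0})=0$ for some intermediate $\lambda_0$.

Put $B=B_{\lambda_0}$, and let $w_0$ be the corresponding solution. Then $w_0>0$ on $(-\infty,B]$ and $w_0'(B)=0$. The equation gives $w_0''(B)=0$. The function $\mathfrak m w_0'$ first decreases from zero and then increases to zero, so it is negative before $B$. Finally, $e^{-y}w_0'\to\epsilon(c\kappa-\lambda_0)/\kappa<0$. ∎

Fix $p_0$ and define
$$\Gamma=-\ell'(B,p_0)>0,\qquad r=b+2w_0'/w_0,\qquad \mathcal L=\partial^2+r\partial .$$
Differentiating (3.1) gives $w_0'''(B)=-\epsilon\Gamma w_0(B)$.

The diffusion with generator $\mathcal L$, reflected at $B$, is the worst-case log-capacity. It is reversible with respect to the probability $\nu=\rho\,dy$, where $\rho\propto w_0^2\mathfrak m$. It has a spectral gap $\gamma>0$ by Lemma A.2. Let $P_t$ be its semigroup. For real $\omega$, put
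$$R_\omega f=\int_0^\infty e^{i\omega t}P_t(f-\nu(f))\,dt,\qquad g_\omega=R_\omega h.$$
Thus $(i\omega+\mathcal L)R_\omega f=\nu(f)-f$ and $(R_\omega f)'(B)=0$.

### 3.2. Periodic prices

Let $I=[B-1,B]$ and $E_j=C_b((-\infty,B])\cap C^j(I)$. For a Banach space $E$, let $A^k(E)$ consist of the $2\pi$-periodic functions $f(\tau)=\sum\hat f_ne^{in\tau}$ with
$$\sum_n(1+|n|)^k\|\hat f_n\|_E<\infty.$$
The scalar space $A^k$ is a Banach algebra, and $C^3\subset A^2\subset C^2$. A dot denotes $\partial_\tau$.

We consider prices $p_t=p_0+q(\omega t)$. Here $q\in A^2$, with norm $\|q\|$, and $\omega$ lies in a fixed compact set $\Omega\subset(0,\infty)$.

Call an $\omega$-dependent map between complex Banach spaces *regular* if, on a ball about zero independent of $\omega$, it is uniformly bounded, holomorphic, and continuous in $\omega$ at each point. By Cauchy's estimates, such maps are jointly continuous on smaller balls. Compositions of regular maps, and fixed points of uniform contractions built from them, are regular. We shrink the balls without further mention.

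Choose a smooth cutoff $\zeta$ that equals $1$ near $B$ and vanishes for $z\le B-\frac12$. Let
$$\mathbb X=\{u\in A^2(E_2)\cap A^1(E_3):u'(\cdot,B)=0\}.$$

**Proposition 3.2.** *There is a regular map $q\mapsto(u,l)\in\mathbb X\times\mathbb C$, vanishing at zero, with the following properties. Set*
$$s=\frac{u''(\cdot,B)}{\epsilon\Gamma},\qquad \Phi(\tau,z)=z+s(\tau)\zeta(z),\qquad \tilde w=w_0(1+u)+s\zeta w_0'.\tag{3.4}$$
*For small real $q$, the formulas*
$$w(t,\Phi(\omega t,z))=\tilde w(\omega t,z),\qquad\log\beta_t=B+s(\omega t),\qquad\lambda=\lambda_0+l$$
*define a classical solution for the price $p_0+q(\omega t)$. The map $q\mapsto e^{-z}u'\in A^1(E_0)$ is regular. Up to errors $O(\|q\|^2)$,*
$$u'=-\epsilon\sum_n\hat q_n\,g_{n\omega}'e^{in\tau},\qquad s=-\frac1\Gamma\sum_n\hat q_n\,g_{n\omega}''(B)e^{in\tau}.\tag{3.5}$$

*Proof.* **Step 1: An equation on a fixed domain.** For any $u\in\mathbb X$, (3.4) and the value of $w_0'''(B)$ give $\tilde w'(B)=\tilde w''(B)=0$. So both boundary conditions in (3.1) hold automatically. Define
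$$\mathcal A_sf=\frac1{\Phi'}\Big(\frac{f'}{\Phi'}\Big)'+\frac{b\circ\Phi}{\Phi'}f'-\epsilon\big(\ell(\Phi,p_0)-\lambda_0\big)f .$$
The differential equation in (3.1) becomes
$$\omega\dot{\tilde w}-\omega\dot s\zeta\tilde w'/\Phi'+\mathcal A_s\tilde w=\epsilon(q\,h\circ\Phi-l)\tilde w.$$
Since $\mathcal A_0(w_0u)=w_0\mathcal Lu$, this is equivalent to
$$(\omega\partial_\tau+\mathcal L)u=\epsilon(qh-l)+N_1+N_2,\tag{3.6}$$
where
$$\begin{aligned}
w_0N_1&=\epsilon(q\,h\circ\Phi-l)\tilde w-\epsilon(qh-l)w_0-\mathcal A_s(w_0+s\zeta w_0')-(\mathcal A_s-\mathcal A_0)(w_0u),\\
w_0N_2&=\omega\dot s\,\zeta\,(\tilde w'/\Phi'-w_0').
\end{aligned}$$
We have $\mathcal A_s(w_0\circ\Phi)=0$, so $\mathcal A_s(w_0+s\zeta w_0')=O(s^2)$. Thus $N_1$ and $N_2$ vanish to second order at $(q,u,l)=0$. They are regular maps into, respectively,
$$\mathbb Y_1=A^2(E_0)\cap A^1(E_1),$$
$$\mathbb Y_2=\{f\in A^1(E_2):f=0\text{ for }z\le B-\tfrac12,\ f'(\cdot,B)=0\}.$$
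The term $N_2$ loses a time derivative through $\dot s$. It satisfies $N_2'(\cdot,B)=0$ because both $\tilde w$ and $w_0$ satisfy smooth fit. This boundary condition will recover the lost derivative.

**Step 2: The contraction.** Define $\mathcal G_\omega$ by
$$\widehat{(\mathcal G_\omega f)}_n=-R_{n\omega}\hat f_n+\mathbf 1_{n\ne0}\frac{\nu(\hat f_n)}{in\omega}.$$
Then $(\omega\partial_\tau+\mathcal L)\mathcal G_\omega f=f-\nu(\hat f_0)$.

We claim that $\mathcal G_\omega:\mathbb Y_j\to\mathbb X$ is uniformly bounded for $j=1,2$. For $j=1$, the $A^2(E_2)$ bound is Lemma A.3. For $j=2$, each $\hat f_n$ belongs to the domain of $\mathcal L$. The bound then follows from the same lemma and
$$i\omega R_\omega f=\nu(f)-f-R_\omega\mathcal Lf.\tag{3.7}$$
In both cases, differentiating the equation for $v=\mathcal G_\omega f$ on $I$ gives
$$\|\hat v_n\|_{E_3}\le C\big((1+|n|)\|\hat v_n\|_{E_2}+\|\hat f_n\|_{E_1}\big).$$
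This proves the claim. Dominated convergence shows that $\mathcal G_\omega$ is strongly continuous in $\omega$.

With $f=\epsilon qh+N_1+N_2$, the map $(u,l)\mapsto(\mathcal G_\omega f,\nu(\hat f_0)/\epsilon)$ is a uniform contraction on a small ball when $q$ is small. Its fixed point solves (3.6), is real for real $q$, and satisfies (3.5).

**Step 3: The constraints.** By (3.6), $\mathcal Lu$ is a regular map into $A^1(E_0)$. The identity $\rho u'=\int_{-\infty}^z(\mathcal Lu)\rho$ then gives the assertion about $e^{-z}u'$.

Off $I$, we have $\tilde w'=w_0'(1+u)+w_0u'$. The bounds on $w'$ in (3.2) follow there from Proposition 3.1. On $I$, we have $w_0'\le-c_0(z-B)^2$ for some $c_0>0$, while smooth fit gives
$$|\tilde w'-w_0'|\le C\|q\|(z-B)^2.$$
So they hold on $I$ as well. Positivity of $\tilde w$ and the last inequality in (3.2) follow by continuity. ∎

### 3.3. Verification Result

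**Theorem 3.1.** *Let $(w,\beta,\lambda)$ be a classical solution for $p$, and put*
$$\psi^*(t,x)=-\sqrt2\,\epsilon\,(xV_x)(t,x\wedge\beta_t).$$
*Then $(\xi^\beta,\psi^*)$ is a saddle point with value $\lambda$, from every initial state. Every barrier saddle point of the same period has barrier $\beta$, and its kernel equals $\psi^*$ below $\beta$.*

*Proof.* Extend $U$ above the barrier as a constant in $x$. By smooth fit, $V$ is $C^{1,2}$. It is bounded below, and $V_x$ is bounded. Moreover, $V_x>c$ below the barrier and $V_x=c$ elsewhere. Put
$$\mathcal H^\psi=V_t+x^2V_{xx}+(\kappa-\alpha x+\sqrt2x\psi)V_x+p_tx^\delta+\frac{\psi^2}{2\epsilon}-\lambda.$$
For $x\le\beta_t$, we have $\mathcal H^\psi=(\psi-\psi^*)^2/(2\epsilon)$. For $x>\beta_t$, we have $V_t=\lambda-\ell(\log\beta_t,p_t)$, and so
$$\mathcal H^{\psi^*}=\ell(\log x,p_t)-\ell(\log\beta_t,p_t)+\epsilon c^2(x-\beta_t)^2<0.$$
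Indeed, this expression is concave in $x$, and it vanishes with negative slope at $\beta_t$.

If $X$ stays positive, Itô's formula shows that the expected payoff up to time $T$ equals
$$\lambda T+V(0,x)-\mathbb E^\psi V(T,X_T)+\mathbb E^\psi\Big[\int_0^T\mathcal H^\psi dt-\int_0^T(V_x-c)\circ d\xi\Big].\tag{3.8}$$
Here $\circ$ means that the integrand is integrated along each jump. Thus
$$J(\xi,\psi^*;p)\le\lambda\le J(\xi^\beta,\psi;p).$$
For a control that takes $X$ to zero, apply the finite-horizon upper bound to $(1-\iota)\xi$, let $\iota\downarrow0$, and use Fatou's lemma.

Let $(\xi^{\tilde\beta},\tilde\psi)$ be another barrier saddle point. Interchanging the two saddle points gives $J(\xi^{\tilde\beta},\psi^*;p)=\lambda=J(\xi^\beta,\tilde\psi;p)$. Hence the integrals in (3.8) have zero long-run mean for both pairs. The support properties in Lemma A.1 and the strict inequalities above force $\tilde\beta=\beta$, and $\tilde\psi=\psi^*$ below $\beta$. ∎

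The *static supply* $S(p_0):=\nu(h)$ is therefore well defined. Stationary barrier equilibria correspond exactly to the roots of $S=D$.

## 4. Mean-Field Equilibrium

### 4.1. The response of output to an oscillating price

Define $\chi=\chi_+-\chi_-$, where
$$\chi_+(\omega)=\frac{\rho(B)}{\Gamma}\,|g_\omega''(B)|^2,\qquad\chi_-(\omega)=2\epsilon\,\nu(|g_\omega'|^2).\tag{4.1}$$
Let $\mathsf E$ be the spectral measure of $h-\nu(h)$ for $-\mathcal L$. Then
$$\chi_-(\omega)=2\epsilon\int_{[\gamma,\infty)}\frac{v}{v^2+\omega^2}\,\mathsf E(dv).\tag{4.2}$$

The function $\chi$ is even, and it is real analytic by Lemma A.3. It also tends to zero at infinity. For $\chi_-$, this follows from (4.2). For $\chi_+$, approximate $h$ uniformly by smooth functions that are constant near $-\infty$ and near $B$, and apply (3.7) and Lemma A.3.

For small real $q$, let $\mathcal S_\omega(q)(\omega t)$ be the output $\int x^\delta d\nu_t$ generated by the saddle point for the price $p_0+q(\omega t)$.

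**Proposition 4.1.** *The map $\mathcal S_\omega$ extends to a regular map from $A^2$ to $A^2$, and*
$$\mathcal S_\omega(q)=S(p_0)+\sum_n\chi(n\omega)\hat q_ne^{in\tau}+O(\|q\|^2).\tag{4.3}$$
*In particular, $S$ is real analytic and $S'(p_0)=\chi(0)$.*

*Proof.* **Step 1: The periodic law.** Under $\psi^*$, the process $Y=\log X$ has drift $b+2w'/w$. Define $Z$ by $Y_t=\Phi(\omega t,Z_t)$. It is reflected at $B$ and has generator $\mathcal L+\mathcal K$, where $\mathcal K=k_2\partial^2+k_1\partial$ and
$$k_2=\frac1{(\Phi')^2}-1,\qquad k_1=\frac{b\circ\Phi-\omega\dot s\zeta}{\Phi'}+\frac{2\tilde w'}{(\Phi')^2\tilde w}-\frac{\Phi''}{(\Phi')^3}-r.$$
Off $I$, we have $k_2=0$ and $k_1=2u'/(1+u)$. By Proposition 3.2, $k_2$ and $e^{-z}k_1$ are regular maps into $A^1(E_0)$ that vanish at $q=0$. Also, $k_2=0$ near $B$.

Let $\mathsf F$ be the space of continuous functions on $(-\infty,B]$ with finite norm $\sup e^{(1-\delta)z}|f|$. Let $\mathsf D$ be the space of $C^2$ functions with finite norm
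$$\|f\|_{E_2}+\sup e^z|f'|+\|\mathcal Lf\|_{\mathsf F}.$$

Write $m_\tau$ for the periodic law of $Z$, and $j$ for its mean rate of reflection, a priori a measure in $\tau$. Itô's formula for $e^z$ shows that $j$ is finite. Since $(\mathcal L+\mathcal K)h\ge e^{(\delta-1)z}/C-C$, Itô's formula for $h$ shows that $m_\tau(e^{(\delta-1)z})$ is integrable in $\tau$. Thus $(\hat m_n)$ is bounded in $\mathsf F^*$. For $f\in\mathsf D$, Itô's formula gives
$$in\omega\,\hat m_n(f)=\hat m_n(\mathcal Lf)+\sum_k\hat m_{n-k}(\hat{\mathcal K}_kf)-f'(B)\hat\jmath_n.\tag{4.4}$$
Testing with $R_{-n\omega}f$, for $f\in\mathsf F$, yields
$$\hat m_n(f)=\mathbf 1_{n=0}\,\nu(f)+\sum_k\hat m_{n-k}(\hat{\mathcal K}_kR_{-n\omega}f).$$
By Lemma A.3,
$$\sum_k(1+|k|)\sup_{\omega'\in\mathbb R}\|\hat{\mathcal K}_kR_{\omega'}\|_{\mathsf F\to\mathsf F}\le C\|q\|.$$
The equation for $\hat m$ is therefore a contraction both in $\ell^\infty(\mathsf F^*)$ and in $A^1(\mathsf F^*)$. So $m$ extends to a regular map into $A^1(\mathsf F^*)$, equal to $\nu$ at $q=0$.

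**Step 2: One more time derivative.** Let $\zeta_1$ be a cutoff equal to $1$ near $B$ and supported where $\zeta=1$. Put
$$e_n(z)=\zeta_1(z)\,e^{\varkappa_n(z-B)}/\varkappa_n,\qquad\varkappa_n=\sqrt{1+in\omega},\quad\operatorname{Re}\varkappa_n>0.$$
Then $e_n'(B)=1$ and $k_2e_n''=0$. The functions $e_n'$ and $(\mathcal L-in\omega)e_n$ are bounded uniformly in $n$. Testing (4.4) with $e_n$ shows that $j$ is a regular map into $A^1$. At $q=0$ it equals $\rho(B)$.

Dividing (4.4) by $in\omega$ for $n\ne0$ now shows that $m$ is regular into $A^2(\mathsf D^*)$. Since $h\circ\Phi=he^{\delta s\zeta}$ is regular into $A^2(\mathsf D)$, the output $\mathcal S_\omega(q)=m(h\circ\Phi)$ is regular into $A^2$.

**Step 3: The derivative at zero.** Fix $n$. Let $f=\overline{g_{n\omega}}$, continued past $B$ by its differential equation. Apply Itô's formula to $e^{-in\omega t}f(Y_t)$ over one period, starting from the periodic law. Writing $\langle\cdot\rangle$ for the average over that period, we obtain
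$$\widehat{\mathcal S_\omega(q)}_n-\mathbf 1_{n=0}S(p_0)=\Big\langle e^{-in\tau}\Big\{2\,\mathbb E\Big[\Big(\frac{w'}{w}-\frac{w_0'}{w_0}\Big)f'(Y)\Big]-f'(B+s)\,j\Big\}\Big\rangle .$$
Up to errors $O(\|q\|^2)$, we have $w'/w-w_0'/w_0=u'$ and $f'(B+s)=f''(B)s$. To first order, we may therefore replace the law of $Y$ by $\nu$, and $j$ by $\rho(B)$. By (3.5), the right side becomes
$$2\nu(\hat u_n'f')-\rho(B)f''(B)\hat s_n=\chi(n\omega)\hat q_n+O(\|q\|^2).$$
This identifies the derivative, and regularity gives the uniform remainder in (4.3). For constant $q$, Theorem 3.1 gives $\mathcal S_\omega(q)=S(p_0+q)$. ∎

**Lemma 4.1.** *For small real $q$, we have $\int_0^{2\pi}\dot q\,\mathcal S_\omega(q)\,d\tau=0$.*

*Proof.* We have $w_t=\omega(\dot{\tilde w}-\dot s\zeta\tilde w'/\Phi')$ in the coordinates of Proposition 3.2. The definition of $\mathbb X$, together with (3.6) off $I$, shows that $U_t$ is bounded and $C^{1,2}$ up to the barrier. Differentiating the equation for $U$ in time gives
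$$\big(\partial_t+\partial_y^2+(b-2\epsilon U')\partial_y\big)U_t+\frac{dp_t}{dt}\,h=0.$$
Differentiating $U'(t,\log\beta_t)=0$ and using smooth fit gives $U_t'=0$ at the barrier. Apply Itô's formula to $U_t(t,Y_t)$ over one period, starting from the periodic law. ∎

### 4.2. Existence of cycles

We say that *cycles bifurcate from $p_0$* if there are cycles with periods $2\pi/\omega_k$ and prices $p_0+q_k(\omega_kt)$, where $q_k\to0$ in $C^3$ and $\omega_k$ converges in $(0,\infty)$.

**Theorem 4.1.** *Let $\epsilon>0$ and $S(p_0)=D(p_0)$, and suppose that $D$ is real analytic near $p_0$.*

1. *If $D'(p_0)<\inf\chi$, no cycles bifurcate from $p_0$.*
2. *Suppose that $D'(p_0)>\inf\chi$ and that $D'(p_0)$ is a regular value of $\chi$ on $\mathbb R$. Let $\omega_0>0$ be the largest root of $\chi=D'(p_0)$. For every small $a>0$, there is a cycle of minimal period $2\pi/\omega_a$, with $\omega_a=\omega_0+O(a)$ and*
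$$p_t=p_0+a\cos(\omega_at)+O(a^2),$$
$$\log\beta_t=B-\frac a\Gamma\operatorname{Re}\big(g''_{\omega_0}(B)e^{i\omega_at}\big)+O(a^2).$$
*These cycles bifurcate from $p_0$.*

*Only countably many values of $D'(p_0)$ are covered by neither case.*

*Proof.* By Theorem 3.1, a price $p_0+q(\omega t)$ with small real $q$ belongs to a barrier equilibrium of period $2\pi/\omega$ exactly when $\mathcal S_\omega(q)=D(p_0+q)$. By Proposition 4.1, this equation has the form
$$\sum_n\big(\chi(n\omega)-D'(p_0)\big)\hat q_ne^{in\tau}+\mathcal N_\omega(q)=0,\tag{4.5}$$
where $\mathcal N_\omega$ is regular and $O(\|q\|^2)$.

In case 1, the multipliers are bounded away from zero. Thus $\|q\|\le C\|q\|^2$, and every small solution is zero.

In case 2, the largest root exists and is positive because $\inf\chi<D'(p_0)<0=\chi(\infty)$. Since $\chi'(0)=0$, regularity of the value excludes a root at zero. For $\omega$ near $\omega_0$, the multipliers with $n\ne\pm1$ are therefore uniformly bounded away from zero.

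Write $q=a\cos\tau+q^\perp$, where $q^\perp$ has no first harmonic. The contraction principle solves all components of (4.5) with $n\ne\pm1$. The solution $q^\perp(a,\omega)$ is real, continuous in $\omega$, and $O(a^2)$. What remains is
$$\mathcal S_\omega(q)-D(p_0+q)=r_1(a,\omega)\cos\tau+r_2(a,\omega)\sin\tau.$$
Multiply by $\dot q$ and integrate over a period. The left side gives zero, by Lemma 4.1 and periodicity. The right side gives $-\pi ar_2$. Hence $r_2=0$.

The function $r_1$ is continuous in $\omega$, and
$$r_1(a,\omega)=a\big(\chi(\omega)-D'(p_0)\big)+O(a^2).$$
Since $\chi'(\omega_0)\ne0$, it takes opposite signs at $\omega_0\pm Ca$ for a large constant $C$. It therefore has a zero $\omega_a$ between them. The first harmonic of the price is nonzero, so the period is minimal. The expansion of the barrier follows from (3.5).

For convergence in $C^3$, repeat the construction with $q=(ve^{i\tau}+\tilde ve^{-i\tau})/2+q^\perp$, which is holomorphic in $(v,\tilde v)$. By uniqueness, translating $\tau$ by $\phi$ replaces $(a,a)$ with $(ae^{i\phi},ae^{-i\phi})$. Cauchy's estimates in $\phi$ show that every derivative of $q$ is $O(a)$.

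Finally, an analytic function has at most countably many critical values. ∎

**Corollary 4.1.** *Fix any $\kappa,\alpha,c,\epsilon>0$ and $\delta\in(0,1)$. For all large $\eta$ outside a countable set, there is $\Lambda>0$ such that the inverse demand $G(\theta)=\Lambda\theta^{-\eta}$ admits a continuum of cycles.*

*Proof.* Let Nature use the constant kernel $-M$. The equation for $\mathbb EX_t$, Jensen's inequality and the saddle property give
$$p\,S(p)\le\lambda\le p\Big(\frac{\kappa}{\alpha+\sqrt2M}\Big)^\delta+c\kappa+\frac{M^2}{2\epsilon}.$$
Letting first $p$ and then $M$ tend to infinity shows that $S(p)\to0$. Hence $\chi(0)=S'(p_0)<0$ at some $p_0$.

Set $\Lambda=p_0S(p_0)^{\eta/\delta}$. Then $D(p_0)=S(p_0)$ and $D'(p_0)=-\delta S(p_0)/(\eta p_0)$. This slope exceeds $\chi(0)$ for large $\eta$, and Theorem 4.1 applies. ∎

**Remark 4.1.** The fixed-point map of [11] is $\mathcal T\theta=S(G(\theta))^{1/\delta}$. The preceding proof shows that it is not nonincreasing, whereas the uniqueness step of [11, Theorem 4.2] uses that monotonicity. We therefore establish uniqueness directly in Section 5.

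**Remark 4.2.** The cycles do not depend on the insensitivity of the ergodic criterion to transients. By (3.8), their strategies form a saddle point on every interval $[0,T]$ with terminal reward $V(T,\cdot)$.

They also give equilibria from any initial law. Under the strategies of a cycle, the market-clearing price differs from $p_t$ by $o(1)$, by Lemma A.1. This difference does not change the ergodic payoff of any unilateral deviation, along which $\mathbb E^\psi X_t$ stays bounded. The resulting equilibrium price does not converge.

## 5. A Case Study: Cycles around a Unique Stationary Equilibrium

Recall that $\mu=\alpha/\sigma^2+1/2$. We now assume
$$(\mu+\delta)(2\mu-1)^2>4\mu^3\delta^2.\tag{5.1}$$
This holds whenever $\delta\le2\alpha/(2\alpha+\sigma^2)$. The values $\alpha=\sigma=1$ and $\delta=0.6$ of [11, Section 5] give $8.4>4.86$.

**Theorem 5.1.** *Fix $\kappa,\alpha,c>0$ and $\delta\in(0,1)$ satisfying (5.1). There is $\epsilon_0>0$ such that every $\epsilon\in(0,\epsilon_0)$ admits a demand $D$ with the following properties.*

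1. *There is exactly one stationary barrier equilibrium. Its price $p_0$ and aggregate $\theta_0$ satisfy $S'(p_0)>0$ and $-1<\mathcal T'(\theta_0)<0$.*
2. *A continuum of cycles, distinct up to time translation, bifurcates from it. Their prices, outputs and barriers are nonconstant.*

*The demand constructed has price elasticity at $p_0$ tending to zero as $\epsilon\downarrow0$.*

*Proof.* First, (5.1) implies $\delta<\mu$. Otherwise $0<2\mu-1\le\mu^2$ would bound its left side by $2\delta\mu^4\le4\mu^3\delta^2$.

For a constant price $p$, put $L=p^{1/(1-\delta)}$ and $\beta=e^B$. In Steps 1–3 we consider the regime
$$\epsilon\to0,\qquad L\to\infty,\qquad\epsilon L\to0.$$
Constants, including those implicit in $\asymp$, depend only on $\kappa,\alpha,c,\delta$.

**Step 1: The stationary solution.** The inequalities $\ell(B,p)>c\kappa$ and $\ell'(B,p)<0$ give
$$c\alpha\beta<p\beta^\delta<\delta^{-1}(c\alpha\beta+2\epsilon c^2\beta^2).$$
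The first shows that $\beta\le CL$, and the second then shows that $\beta\asymp L$. Also, $|\ell-\lambda_0|\le C\beta$ on $(-\infty,B]$.

For $y\le0$, (3.3) and $w_0\le1$ give $|w_0'|\le C\epsilon\beta e^y$. Hence $0\le U'\le C\beta e^y$ there. For $0\le y\le B$, the equation for $U$ gives
$$\mathfrak m U'(y)=\int_y^B\big(\ell-\lambda_0-\epsilon(U')^2\big)\mathfrak m\le p\int_y^Bh\,\mathfrak m.$$
Since $\mathfrak m\asymp e^{-2\mu y}$ on this interval, $U'\le Cpe^{\delta y}$. Consequently, on $(-\infty,B]$,
$$\epsilon\sup V'+\epsilon\operatorname{osc}V\le C\epsilon\beta\to0.$$

This has three consequences:

- The ratio of $\rho$ to the probability density on $\mathbb R$ proportional to $\exp(-\kappa e^{-y}-2\mu y)$ tends to one, uniformly on $(-\infty,B]$.
- The spectral gap satisfies $\gamma\ge\alpha-o(1)$, by Lemma A.2.
- The drift $r(B+z)$ tends to $-2\mu$, locally uniformly for $z\le0$.

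By (3.3), $\lambda_0$ is the average of $\ell$ with weight $w_0\mathfrak m$. Thus $0<\lambda_0-c\kappa\le Cp=o(\beta)$. The identity $\ell(B,p)=\lambda_0$ now gives $p\beta^\delta\sim c\alpha\beta$, and so $\Gamma\sim(1-\delta)c\alpha\beta$.

**Step 2: The two static responses.** Since $\delta<\mu$, the quantities $\nu(h)$, $\operatorname{Var}_\nu(h)$ and $\nu((h')^2)$ have finite positive limits. The last two are the mass and first moment of $\mathsf E$. By (4.2), Jensen's inequality and the gap bound,
$$\chi_-(0)\asymp\epsilon,\qquad\chi_-(\omega)\ge\frac{\gamma^2}{\gamma^2+\omega^2}\,\chi_-(0).\tag{5.2}$$
Since $g_0''(B)=\nu(h)-h(B)$, we also have
$$\chi_+(0)\asymp L^{-(1+2\mu-2\delta)}.\tag{5.3}$$

**Step 3: The delay of the barrier.** Set
$$H(t)=\frac{P_th(B)-\nu(h)}{h(B)-\nu(h)}.$$
The function $P_th$ is nondecreasing in space, so $P_{t+u}h(B)\le P_th(B)$. Thus $H$ decreases from one to zero. The equation for $g_\omega$ at $B$ gives
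$$\frac{g_\omega''(B)}{g_0''(B)}=1+i\omega\int_0^\infty e^{i\omega t}H(t)\,dt=\int_0^\infty e^{i\omega t}\,(-dH(t)).$$

Start $Y$ at $B$. By Step 1 and continuity of the Skorokhod map, $B-Y$ converges to a reflected Brownian motion with drift $2\mu$ and variance parameter $2$. At time $t$, this limit has the law of
$$M_t=\sup_{u\le t}(2\mu u+\sqrt2W_u).$$
Since $\nu(h)/h(B)\to0$, we obtain
$$H(t)\to\mathbb Ee^{-\delta M_t}=\mathbb P(\Theta>t).$$
Here $\Theta$ is the first passage time of $2\mu u+\sqrt2W_u$ to an independent exponential level of rate $\delta$. Weak convergence gives
$$\frac{\chi_+(\omega)}{\chi_+(0)}\to|\mathbb Ee^{i\omega\Theta}|^2.\tag{5.4}$$

Passage to a fixed level $v$ has mean $v/(2\mu)$ and variance $2v/(2\mu)^3$. Therefore
$$\operatorname{Var}\Theta=\frac1{4\mu^2\delta^2}+\frac1{4\mu^3\delta}=\frac{\mu+\delta}{4\mu^3\delta^2}.$$
Since $\alpha=2\mu-1$, condition (5.1) says exactly that $\operatorname{Var}\Theta>\alpha^{-2}$. Expanding at zero, we can fix $\omega_*>0$ with
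$$|\mathbb Ee^{i\omega_*\Theta}|^2<\frac{\alpha^2}{\alpha^2+\omega_*^2}.\tag{5.5}$$

**Step 4: Choice of the price.** Put $L_\epsilon=\epsilon^{-1/(1+2\mu-2\delta)}$. Then $\epsilon L_\epsilon\to0$, because $\delta<\mu$.

By (5.2) and (5.3), there is a constant $M$ such that, for small $\epsilon$, we have $S'>0$ at $L=L_\epsilon/M$ and $S'<0$ at $L=ML_\epsilon$. Since $S'$ is continuous, some price $p_0$ between these two satisfies
$$0<S'(p_0)<\epsilon^2.$$
At this price, $\chi_+(0)/\chi_-(0)\to1$. Combining (5.2), (5.4) and (5.5), we find $c_1>0$ such that
$$\chi(\omega_*)\le-c_1\epsilon<0<\chi(0)<\epsilon^2$$
for all small $\epsilon$.

**Step 5: Choice of the demand.** The analytic function $\omega\mapsto g_\omega''(B)$ is nonzero at the origin, so its zeros are countable. Choose $d\in(-c_1\epsilon,-c_1\epsilon/2)$ that is a regular value of $\chi$ and is not the value of $\chi$ at any of those zeros.

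The function $S$ is continuous and positive, and $S'(p_0)>0>d$. We can therefore choose a demand $D$ that is affine near $p_0$ and satisfies
$$D(p_0)=S(p_0),\qquad D'(p_0)=d,$$
$$D>S\text{ on }(0,p_0),\qquad D<S\text{ on }(p_0,\infty).$$
By Theorem 3.1, its stationary barrier equilibrium is unique. Moreover, $\mathcal T'(\theta_0)=S'(p_0)/d\in(-1,0)$ for small $\epsilon$.

Theorem 4.1 supplies the cycles. The first harmonics of their prices have different amplitudes, and their barriers oscillate because $g''_{\omega_0}(B)\ne0$. Finally, the elasticity is $p_0|d|/S(p_0)=O(\epsilon L_\epsilon^{1-\delta})\to0$. ∎

## 6. Outlook

In this model, a monotone interaction and a unique stationary equilibrium do not together imply a stationary long run. Near a stationary equilibrium, one has to examine the response $\chi$ at every frequency.

Our analysis is local. It leaves open whether the cycles continue to large amplitude, and whether a natural learning procedure selects them. We also do not know whether condition (5.1) is necessary for the conclusion of Theorem 5.1.

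## Appendix A. Some Technical Results

**Lemma A.1.** *Let a barrier and a kernel have a common period. The reflected process has a unique periodic law, which attracts every initial law exponentially in total variation. This law charges every open set below the barrier, and the expected reflection is positive on every time interval.*

*Proof.* Two solutions driven by the same Brownian motion remain ordered, and they merge when the lower one reaches the barrier. Until then, the lower one dominates the solution of
$$d\underline X=(\kappa-C\underline X)dt+\sqrt2\,\underline X\,dW,\qquad\underline X_0=0.$$
This process exceeds $\max\beta$ within one period with positive probability. The transition over one period is therefore a strict contraction in total variation. The last assertions follow from nondegeneracy of the diffusion on compact subsets of $(0,\infty)$. ∎

**Lemma A.2.** *The spectral gap of $-\mathcal L$ satisfies $\gamma\ge\alpha\exp(-2\epsilon\operatorname{osc}V)$, where the oscillation is taken below the barrier.*

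*Proof.* Consider the reference diffusion reflected at $e^B$. Solutions with the same noise satisfy $\mathbb E|X_t-\tilde X_t|\le e^{-\alpha t}|x-\tilde x|$. Its semigroup thus converges at rate $\alpha$ on Lipschitz functions. These are dense, so reversibility gives a gap of at least $\alpha$.

The density of $\nu$ relative to its invariant law is proportional to $e^{-2\epsilon V}$. Comparing variances and Dirichlet forms, as in Holley and Stroock [13], proves the bound. ∎

**Lemma A.3.** *For $f\in\mathsf F$ and $g=R_\omega f$, uniformly in $\omega\in\mathbb R$,*
$$\|g\|_{E_2}+\sup_{y\le B}e^y|g'(y)|\le C\|f\|_{\mathsf F}.$$
*The map $\omega\mapsto R_\omega$ is analytic in the corresponding operator norm.*

*Proof.* Replace $f$ by $f-\nu(f)$, and assume $\|f\|_{\mathsf F}\le1$.

**Step 1: A uniform bound.** The spectral theorem bounds $g$ and $\mathcal Lg$ in $L^2(\nu)$, uniformly in $\omega$. Hence $|g(B)|\le C$.

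Put $g_\iota=(|g|^2+\iota)^{1/2}$. Test the weak equation with $\vartheta\bar g/g_\iota$, where $\vartheta$ is a nonnegative cutoff approximating $\mathbf 1_{(-\infty,y]}$. Taking real parts removes the term $i\omega$ and gives Kato's inequality
$$-\rho(y)g_\iota'(y)\le\int_{-\infty}^y|f|\rho\le Ce^{\delta y}\rho(y).$$
Integrating from $y$ to $B$ and letting $\iota\downarrow0$ yields $\sup|g|\le C$.

**Step 2: A local estimate.** Suppose that $g''+rg'+i\omega g=-f$ on $[y-d,y+d]$, and that $d\sup|r|\le C_0$ there. We claim that
$$d|g'(y)|+d^2|\omega||g(y)|\le C\big(\sup|g|+d^2\sup|f|\big),\tag{A.1}$$
where $C$ depends only on $C_0$.

Rescale to $d=1$, and let $K=\sup|g|+\sup|f|$. Interpolation and the equation give $\sup|g'|\le C(1+|\omega|)^{1/2}K$. This settles the case $|\omega|\le1$.

For $|\omega|>1$, the Green function of $\partial^2+i\omega$ on $\mathbb R$ gives
$$|\omega|\sup|v|+|\omega|^{1/2}\sup|v'|\le C\sup|v''+i\omega v|$$
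for compactly supported $v$. Applied to $g$ times a cutoff, this shows that $|g'|\le CK$ on the middle half of the interval. A second cutoff, supported in that half, gives $|\omega||g(y)|\le CK$. This proves (A.1).

**Step 3: Conclusion.** Reflect $g$ and $f$ evenly, and $r$ oddly, across $B$. Since $|r(y)|\le Ce^{-y}$ for $y\le B$, we may apply (A.1) with $d=e^{y-B}$. This bounds $e^yg'$ everywhere and $\omega g$ on $I$. The equation then bounds $g''$ on $I$.

Analyticity follows from the resolvent identity $R_\omega-R_{\omega'}=i(\omega-\omega')R_\omega R_{\omega'}$. ∎

## References

1. C.-M. Brauner, J. Hulshof, A. Lunardi, A general approach to stability in free boundary problems, *J. Differential Equations* 164 (2000).
2. H. Cao, J. Dianetti, G. Ferrari, Stationary discounted and ergodic mean field games of singular control, arXiv:2105.07213.
3. P. Cardaliaguet, J.-M. Lasry, P.-L. Lions, A. Porretta, Long time average of mean field games with a nonlocal coupling, *SIAM J. Control Optim.* 51 (2013).
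4. M. Cirant, On the existence of oscillating solutions in non-monotone mean-field games, arXiv:1711.08047.
5. M. Cirant, L. Nurbekyan, The variational structure and time-periodic solutions for mean-field games systems, arXiv:1804.08943.
6. A. Cohen, A. Hening, C. Sun, Optimal ergodic harvesting under ambiguity, *SIAM J. Control Optim.* 60 (2022).
7. P. Dai Pra, E. Sartori, M. Tolotti, Climb on the bandwagon: consensus and periodicity in a lifetime utility model with strategic interactions, arXiv:1804.07469.
8. F. Delarue, P. Lavigne, Robust mean-field games under entropy-based uncertainty, arXiv:2603.18628.
9. J. Dianetti, G. Ferrari, I. Tzouanas, Ergodic mean-field games of singular control with regime-switching, arXiv:2307.12012.
10. G. Ferrari, J. Lempa, N. Rodosthenous, H. Saarinen, Stationary ergodic mean-field games of constrained singular controls, arXiv:2610.13544.
11. G. Ferrari, I. Tzouanas, Stationary mean-field games of singular control under Knightian uncertainty, arXiv:2505.08317.
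12. J. Gwee, M. Zervos, A risk-sensitive ergodic singular stochastic control problem, arXiv:2509.09835.
13. R. Holley, D. Stroock, Logarithmic Sobolev inequalities and stochastic Ising models, *J. Stat. Phys.* 46 (1987).
14. J.-M. Lasry, P.-L. Lions, Mean field games, *Jpn. J. Math.* 2 (2007).
15. M. Masoero, On the long time convergence of potential MFG, *NoDEA* 26 (2019).
16. P. Ni, Time periodic solutions of first order mean field games from the perspective of Mather theory, arXiv:2401.07155.
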